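# A SYMMETRY PROOF OF THE WEIGHT MATRIX STRUCTURE IN BLOCK-TOEPLITZ/HANKEL TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Markovsky, Van Huffel, and Pintelon on structured total least squares is revisited. It concerns data matrices formed by placing independently parameterized block-Toeplitz, block-Hankel, unstructured, and exact matrices side by side, with a common block row dimension. The theorem states that the associated weight matrix is block-Toeplitz and block-banded. A short proof is given that treats the whole data matrix at once and computes no nonzero entry of the weight matrix. One permutation of the parameters carries each block row to the next, and this permutation cancels in the product that defines the weight matrix.

**Key words.** structured total least squares, block-Toeplitz matrix, block-Hankel matrix, cyclic shift

**AMS subject classifications.** 15A06, 15B05, 65F20

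## 1. Introduction.

The *structured total least squares* (STLS) problem

$$\min_{X,\Delta p}\|\Delta p\|^2\quad\text{subject to}\quad \mathcal S(p-\Delta p)\begin{bmatrix}X\\-I_d\end{bmatrix}=0, \tag{1.1}$$

where $\mathcal S:\mathbb R^{n_p}\to\mathbb R^{m\times(n+d)}$ is affine and $X\in\mathbb R^{n\times d}$, fits a linear model to data while preserving the structure of the data matrix. It goes back to [1, 2, 9]. Eliminating $\Delta p$ leaves a cost function of $X$ that involves an $md\times md$ *weight matrix* $\Gamma=GG^\top$. Fast solution methods depend on the structure of this matrix.

For scalar Hankel data, banded weight matrices occur in the work of De Moor [3]. Data matrices composed of Toeplitz, Hankel, unstructured, and exact blocks are treated in [6]. Markovsky, Van Huffel, and Pintelon [8, Thm. 3.1] also allow block-Toeplitz and block-Hankel blocks with a common block row dimension, and prove that $\Gamma$ is block-Toeplitz and block-banded.

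We know of three approaches to their theorem. The proof in [8] takes four lemmas. One splits $\Gamma$ into a sum over the blocks, and the other three construct $G$ and multiply out $GG^\top$ in the unstructured, block-Hankel, and block-Toeplitz cases.

A statistical approach is outlined in [8, sect. 4]. It transfers the two claims from $\Gamma$ to the covariance matrix of the measurement errors, where they remain to be verified. For this, [8] refers to the report [7], which we have not seen.

The closest earlier argument is due to Usevich and Markovsky [10, sects. 1.1, 3, and 5], whose results also cover weighted norms. They permute block-Hankel matrices into mosaic form and decompose these into scalar Hankel matrices. They then express the scalar structure by powers of a nilpotent shift, evaluate the resulting products, and reassemble the pieces.

In this paper, we close the shift into a cycle. It then becomes an orthogonal matrix and cancels from $GG^\top$. No product is left to evaluate, so the reductions to special cases, which served to make the evaluation possible, are not needed either. The ingredients are classical. Wrapping a shift around is the device behind the circulant embedding of Toeplitz matrices [4], and the description of a stationary sequence as the orbit of a unitary operator is due to Kolmogorov [5]. Our contribution is their use for a direct proof of [8, Thm. 3.1].

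We keep the notation of [8]. In particular, $\operatorname{vec}(\cdot)$ stacks the columns of a matrix, $\|\cdot\|$ is the Euclidean norm, and $X_{\rm ext}:=\left[\begin{smallmatrix}X\\-I_d\end{smallmatrix}\right]$. The proofs use no cited result.

## 2. The STLS problem.

This section recalls the setting of [8]. Write $\mathcal S(p)=S_0+\sum_{\nu=1}^{n_p}S_\nu p_\nu$, and define $G=G(X)\in\mathbb R^{md\times n_p}$ and the weight matrix $\Gamma=\Gamma(X)$ by

$$Gv:=\operatorname{vec}\Big(\big((\mathcal S(v)-S_0)X_{\rm ext}\big)^\top\Big)\quad\text{for all } v\in\mathbb R^{n_p},\qquad \Gamma:=GG^\top. \tag{2.1}$$

The $\nu$th column of $G$ is $\operatorname{vec}((S_\nu X_{\rm ext})^\top)$, as in [8, eq. (2.3)]. The constraint in (1.1) reads $G\Delta p=r$, where $r:=\operatorname{vec}((\mathcal S(p)X_{\rm ext})^\top)$. When this system is solvable, the least value of $\|\Delta p\|^2$ is $r^\top\Gamma^\dagger r$, with $\Gamma^\dagger$ the pseudoinverse. This explains the role of $\Gamma$.

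Let $m=\mathbf mK$, and divide the rows of the data matrix into $\mathbf m$ *block rows* of $K$ rows each.

ASSUMPTION 2.1 (structure of the data matrix). *We have $\mathcal S(p)=\begin{bmatrix}C^{(1)}&\cdots&C^{(q)}\end{bmatrix}$. Each block $C^{(l)}$ is either exact, i.e., independent of $p$, or generated by a list of $K\times L_l$ matrices*

$$C^{(l)}_1,\ C^{(l)}_2,\ \dots,\ C^{(l)}_{\mathbf m+\mathbf n_l-1}. \tag{2.2}$$

*In the latter case it is block-Hankel or block-Toeplitz, with $i$th block row*

$$\begin{bmatrix}C^{(l)}_i&\cdots&C^{(l)}_{i+\mathbf n_l-1}\end{bmatrix}\qquad\text{or}\qquad\begin{bmatrix}C^{(l)}_{i+\mathbf n_l-1}&\cdots&C^{(l)}_i\end{bmatrix}, \tag{2.3}$$

*respectively. The elements of $p$ are the entries of the matrices in the lists* (2.2), *each taken once, in any fixed order.*

Thus $\mathbf n_l$ counts the block columns of $C^{(l)}$. An unstructured block is the case $\mathbf n_l=1$ of (2.3). For an exact block we also put $\mathbf n_l:=1$. Assumption 2.1 is assumption (2.6) of [8], with the parameterization used there written out.

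*Example* 1. Let $K=1$ and $m=3$. The matrix

$$\mathcal S(p)=\left[\begin{array}{cc|cc|c|c}h_1&h_2&t_2&t_1&u_1&1\\h_2&h_3&t_3&t_2&u_2&4\\h_3&h_4&t_4&t_3&u_3&9\end{array}\right]$$

has one block of each kind. Subtracting $S_0$ makes the last column zero. The cyclic substitutions

$$h_1\to h_2\to h_3\to h_4\to h_1,\qquad t_1\to t_2\to t_3\to t_4\to t_1,\qquad u_1\to u_2\to u_3\to u_1$$

then turn row 1 into row 2 and row 2 into row 3. Moreover, rows 1 and 3 share no parameter. The proof in the next section consists of these two observations.

## 3. Properties of the weight matrix $\Gamma$.

We partition $\Gamma$ into $dK\times dK$ blocks $\Gamma_{ij}$, where $i,j=1,\dots,\mathbf m$.

THEOREM 3.1 (structure of the weight matrix [8, Thm. 3.1]). *Let Assumption* 2.1 *hold, and let $s:=\max_{l=1,\dots,q}(\mathbf n_l-1)$. For every $X\in\mathbb R^{n\times d}$, there are matrices $\Gamma_0,\dots,\Gamma_s\in\mathbb R^{dK\times dK}$ such that*

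$$\Gamma_{ij}=\begin{cases}\Gamma_{i-j}&\text{if } 0\le i-j\le s,\\ \Gamma_{j-i}^\top&\text{if } 0<j-i\le s,\\ 0&\text{if } |i-j|>s.\end{cases} \tag{3.1}$$

*Proof.* Let $R_i(v)$ be the $i$th block row of $\mathcal S(v)-S_0$, and let $G_i$ be the $i$th group of $dK$ rows of $G$. By (2.1),

$$G_iv=\operatorname{vec}\big((R_i(v)X_{\rm ext})^\top\big)\qquad\text{and}\qquad\Gamma_{ij}=G_iG_j^\top .$$

By (2.3), $R_i(v)$ consists of the terms $i,\dots,i+\mathbf n_l-1$ of each list, with zeros in place of the exact blocks, in an arrangement that does not depend on $i$.

Let $P$ be the $n_p\times n_p$ permutation matrix that rotates every list (2.2) by one place:

$$\big(C^{(l)}_1,\,C^{(l)}_2,\,\dots,\,C^{(l)}_{\mathbf m+\mathbf n_l-1}\big)\ \mapsto\ \big(C^{(l)}_2,\,\dots,\,C^{(l)}_{\mathbf m+\mathbf n_l-1},\,C^{(l)}_1\big).$$

For $i<\mathbf m$, the block row $R_i$ does not use the last position of any list. Hence $R_i(Pv)=R_{i+1}(v)$, and so $G_{i+1}=G_iP$. Since $PP^\top=I$,

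$$\Gamma_{i+1,j+1}=G_iPP^\top G_j^\top=\Gamma_{ij}\qquad\text{for all } i,j<\mathbf m .$$

If $|i-j|>s$, then $R_i$ and $R_j$ use disjoint parts of every list. Each column is then zero in $G_i$ or in $G_j$, so that $\Gamma_{ij}=0$. As $\Gamma$ is symmetric, (3.1) follows. ∎

The hypothesis $n_p\ge md$ of [8] was not used, nor was the special form of $X_{\rm ext}$.

The algorithms of [8] also need the values of the blocks $\Gamma_k$, and these can be read off afterwards. For a nonexact block $C^{(l)}$ and $t=1,\dots,\mathbf n_l$, let $Y^{(l)}_t\in\mathbb R^{d\times L_l}$ be the transpose of the rows of $X_{\rm ext}$ that multiply $C^{(l)}_t$ in the product $R_1(v)X_{\rm ext}$.

COROLLARY 3.2 (blocks of the weight matrix [8, eq. (3.6)]). *Under Assumption* 2.1, *for $0\le k\le\min(s,\mathbf m-1)$,*

$$\Gamma_k=I_K\otimes\sum_{l}\ \sum_{t=1}^{\mathbf n_l-k}Y^{(l)}_tY^{(l)\top}_{t+k}, \tag{3.2}$$

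*where $l$ runs over the nonexact blocks and empty sums are zero.*

*Proof.* By Theorem 3.1, $\Gamma_k=G_{k+1}G_1^\top$. The terms shared by $R_{k+1}$ and $R_1$ are $C^{(l)}_{t+k}$, for $1\le t\le\mathbf n_l-k$. Since $\operatorname{vec}(YC^\top)=(I_K\otimes Y)\operatorname{vec}(C^\top)$, the columns that belong to such a term form the matrix $I_K\otimes Y^{(l)}_t$ in $G_{k+1}$ and the matrix $I_K\otimes Y^{(l)}_{t+k}$ in $G_1$. Adding their contributions gives (3.2). ∎

*Remark* 3.3 (positive definiteness). Invertibility of $\Gamma$ is a separate question and plays no part above. In [8, Cor. 3.6], $\Gamma$ is stated to be positive definite for all $X$ if $C^{(q)}$ is nonexact and has at least $d$ columns. This hypothesis is too weak. Take $K=n=1$, $m=d=2$, and

$$\mathcal S(p)=\left[\begin{array}{c|cc}u_1&h_1&h_2\\u_2&h_2&h_3\end{array}\right].$$

Then $G(0)p=-\begin{bmatrix}h_1&h_2&h_2&h_3\end{bmatrix}^\top$, so $\Gamma(0)$ is singular, although $n_p\ge md$.

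It does suffice that $C^{(q)}$ be nonexact with $L_q\ge d$. The last $d$ columns of $\mathcal S(p)$ then consist of $md$ distinct parameters. Those in block row $i$ occur elsewhere only in later block rows (Hankel case) or only in earlier ones (Toeplitz case). The corresponding columns of $G$ therefore form a block-triangular matrix with diagonal blocks $-I_{dK}$, and $G$ has full row rank.

## 4. Stochastic interpretation.

Let Assumption 2.1 hold, and suppose that $p$ is observed with a zero mean error $\tilde p$ whose covariance matrix is $\sigma^2I$. The error in the $i$th block row of the data matrix is $\tilde{\mathbf c}_i:=\operatorname{vec}(R_i(\tilde p)^\top)$. In [8, sect. 4], the sequence $\tilde{\mathbf c}_1,\dots,\tilde{\mathbf c}_{\mathbf m}$ is called *stationary* if its covariance matrix is block-Toeplitz. It is called *$s$-dependent* if the blocks of this matrix vanish for $|i-j|>s$.

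The statistical approach starts from these two properties. Here they follow from the proof of Theorem 3.1. With $I_{n+d}$ in place of $X_{\rm ext}$, that proof is unchanged, and $G_i\tilde p=\tilde{\mathbf c}_i$. The covariance matrix of the sequence is then $\sigma^2GG^\top$, which has both properties. In statistical terms, $P$ advances time by one step and leaves the covariance of the noise unchanged.

## 5. Conclusions.

Under the structural assumption of [8], we derived the block-banded Toeplitz form of the STLS weight matrix from two facts. Consecutive block rows of $G$ differ by one fixed permutation of the columns, and block rows more than $s$ apart involve disjoint sets of parameters. The argument covers all four kinds of blocks together and gives the same block size and bandwidth as [8]. It needs no decomposition of $\Gamma$, no explicit form of $G$, and no probabilistic model.

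## REFERENCES

[1] T. Abatzoglou, J. Mendel, and G. Harada, *The constrained total least squares technique and its application to harmonic superresolution*, IEEE Trans. Signal Process., 39 (1991), pp. 1070–1087.

[2] B. De Moor, *Structured total least squares and $L_2$ approximation problems*, Linear Algebra Appl., 188–189 (1993), pp. 163–207.

[3] B. De Moor, *Total least squares for affinely structured matrices and the noisy realization problem*, IEEE Trans. Signal Process., 42 (1994), pp. 3104–3113.

[4] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

[5] A. N. Kolmogorov, *Stationary sequences in Hilbert space*, Bull. Moscow State Univ. Math., 2 (1941), no. 6, pp. 1–40 (in Russian).

[6] I. Markovsky, S. Van Huffel, and A. Kukush, *On the computation of the multivariate structured total least squares estimator*, Numer. Linear Algebra Appl., 11 (2004), pp. 591–608.

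[7] I. Markovsky, S. Van Huffel, and R. Pintelon, *Block-Toeplitz/Hankel Structured Total Least Squares*, Tech. Rep. 03–135, Department of Electrical Engineering, K.U. Leuven, Belgium, 2003.

[8] I. Markovsky, S. Van Huffel, and R. Pintelon, *Block-Toeplitz/Hankel structured total least squares*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1083–1099.

[9] J. B. Rosen, H. Park, and J. Glick, *Total least norm formulation and solution for structured problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 110–126.

[10] K. Usevich and I. Markovsky, *Variable projection for affinely structured low-rank approximation in weighted 2-norms*, J. Comput. Appl. Math., 272 (2014), pp. 430–448. Section numbers refer to arXiv:1211.3938.
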